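# ON STRONG SEPARATIONS FOR LEARNING LIMITING PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Sharma proved that more classes of computable functions can be learned with $(n+1)$-iterated limit programs than with $n$-iterated ones. They asked whether this separation is *strong*: is every class learnable at level $n$ contained in a class learnable at level $n+1$ but not at level $n$? They settled the case $n=0$. Here the question is answered affirmatively for every $n$ and every error bound. In fact, given $n$ and the error bound, it always suffices to add one and the same infinite class, of which each machine at level $n$ learns only finitely many members. All the trade-offs between number of limits and number of errors are also shown to be strong. Finally, a machine for the enlarged class can be computed from a machine for the original class exactly when $n=0$, or $n=1$ and the error bound is a fixed number.

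*Keywords:* Inductive Inference; Limiting Programs; Strong Separation; Recursion Theory.

## 1 Preliminaries

### 1.1 Notation

We follow [11] for recursion theory. $N$ is the set of natural numbers, and $*$ is an extra symbol, larger than every number. The letters $a$ and $c$ range over $N\cup\{*\}$. For partial functions, $\eta=^a\theta$ says that $\eta$ and $\theta$ differ at no more than $a$ arguments, or at finitely many if $a=*$. An argument at which just one of them is defined counts as a difference.

We fix an acceptable programming system $\varphi$ with complexity measure $\Phi$, and computable bijective codings $\langle\cdot,\ldots,\cdot\rangle$ of tuples with projections $\pi_1,\pi_2,\ldots$. The class of total computable functions is $\mathcal R$. The $n$-th jump of the empty set is $\emptyset^{(n)}$, and $K=\emptyset'$.

A *string* is a finite sequence of numbers. Strings are identified with their codes and ordered accordingly. We write $|\sigma|$ for length, $\sigma\cdot\tau$ for concatenation, $\sigma\subseteq\tau$ for "initial segment of", and $f[t]$ for the first $t$ values of a function or string $f$.

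A *tree* is a decidable set of strings closed under initial segments. A *$\Pi^0_1$ class* consists of the total functions having no initial segment in a given r.e. set of strings. From that set one effectively obtains a tree whose infinite paths form the class: keep $\sigma$ unless one of its initial segments is enumerated within $|\sigma|$ steps.

### 1.2 Function Inference

A *machine* $\mathbf M$ is a total computable map from strings to numbers [8]. It *converges* on a total function $f$ to $p$ if $\mathbf M(f[t])=p$ for almost all $t$. If there is no such $p$, it *diverges* on $f$.

Let $\mathbf M_k(\sigma)=\varphi_k(\tau)$, where $\tau$ is the longest initial segment of $\sigma$ with $\Phi_k(\tau)\le|\sigma|$. If there is no such $\tau$, let $\mathbf M_k(\sigma)=0$. We call $\mathbf M_k$ the *clocked version* of $\varphi_k$. It is always a machine. If $\varphi_k$ is itself a machine and converges on $f$ to $p$, then so does $\mathbf M_k$. Hence, for all criteria below, every identifiable class is identified by some $\mathbf M_k$.

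## 2 Limiting Programs

### 2.1 Definitions and Earlier Results

For partial $\eta$, the equation $\lim_t\eta(t)=y$ means that $\eta(t)$ is defined and equal to $y$ for almost all $t$. Following [5], put $\varphi^0=\varphi$ and
$$\varphi^n_p(x)=\lim_{t_1}\cdots\lim_{t_n}\varphi_p(x,t_1,\ldots,t_n),\qquad \varphi^*_{\langle n,p\rangle}=\varphi^n_p .$$
We call $p$ a $\mathbf{Lim}^c$-*program* for $\varphi^c_p$. For $n\le c$, a $\mathbf{Lim}^n$-program can be effectively converted into an equivalent $\mathbf{Lim}^c$-program. Such conversions are left implicit.

**Definition 1** [5] $\mathbf M$ $\mathbf{Lim}^c\mathbf{Ex}^a$-*identifies* $f\in\mathcal R$ iff it converges on $f$ to some $p$ with $\varphi^c_p=^af$. The class of such $f$ is $\mathbf{Lim}^c\mathbf{Ex}^a(\mathbf M)$. The collection of all subclasses of such classes is $\mathbf{Lim}^c\mathbf{Ex}^a$.

We omit $\mathbf{Lim}^0$ and the error bound $0$. Adding finitely many computable functions to a class preserves identifiability: conjecture the first added function consistent with the data, and use the old machine when there is none.

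**Theorem 2** [5]

(a) $\mathbf{Lim}^{n+1}\mathbf{Ex}-\mathbf{Lim}^n\mathbf{Ex}^*\neq\emptyset$ *for every $n$.*

(b) $\mathbf{Lim}^c\mathbf{Ex}^a\subseteq\mathbf{Lim}^{c'}\mathbf{Ex}^{a'}$ *iff $c\le c'$ and $a\le a'$.*

(c) *Every class in $\mathbf{Ex}^a$ has a superclass in $\mathbf{Lim}^1\mathbf{Ex}^a-\mathbf{Ex}^a$.*

These are Theorem 15 and Corollaries 18 and 24 of Case, Jain and Sharma [5]. The error hierarchy for ordinary programs goes back to Case and Smith [6]. Statements of the form (c) are called *strong separations*, and were studied by Case, Chen and Jain [3]. Section 6 of [5] asks whether (c) holds with $n$ and $n+1$ limits in place of $0$ and $1$. To our knowledge this question has remained open.

The closest later work concerns ordinary programs. Case and Fulk [4] showed that every $\mathbf{Ex}$ machine can be improved so as to learn infinitely many more functions. Jain, Kötzing and Stephan [9] showed that no algorithm finds such an improvement for every machine. They also studied classes whose union with every learnable class is learnable. Jain, Menzel and Stephan [10] studied when an infinite learnable class has an infinite subclass learnable under a stricter criterion.

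### 2.2 Outline of the Results

Theorem 10 makes every separation in Theorem 2(b) strong, and so answers the question of [5].

Our main result, Theorem 13, strengthens parts (a) and (c) together. It gives a witness for (a) of which no infinite subclass is in $\mathbf{Lim}^n\mathbf{Ex}^*$. Moreover, for every $a\in N$, the union of this witness with any class in $\mathbf{Lim}^n\mathbf{Ex}^a$ lies in $\mathbf{Lim}^{n+1}\mathbf{Ex}^a$. A second class serves for $a=*$.

The proof of (c) in [5] computes the new machine from the old one. Corollary 18 determines exactly the levels at which this is possible.

### 2.3 Limits and Oracles

We need the following form of the limit lemma of Post and Shoenfield [12].

**Lemma 3** *The following hold uniformly in $n$.*

(a) *There are functions $\psi^n_p\supseteq\varphi^n_p$ such that $\psi^n_p(x)$, as a function of $(p,x)$, is partial computable in $\emptyset^{(n)}$.*

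(b) *From an index of a function $\theta$ that is partial computable in $\emptyset^{(n)}$, one can compute a $p$ with $\theta\subseteq\varphi^n_p$.*

*Proof.* Let $Z$ be an oracle.

(i) If $\eta(z,t)$ is partial computable in $Z$, then $\lim_t\eta(z,t)$ has an extension partial computable in $Z'$. Search for $y,s$ such that no $t\ge s$ has $\eta(z,t)$ defined and different from $y$, and output $y$. If the limit exists, the search ends and returns it.

(ii) If $\theta(z)$ is partial computable in $Z'$, then it is extended by $\lim_t\eta(z,t)$ for some $\eta$ partial computable in $Z$. To compute $\eta(z,t)$, run the algorithm for $\theta(z)$ using as oracle the part of $Z'$ enumerated in $t$ steps.

Both constructions are uniform, and taking limits preserves inclusion of partial functions. Applying (i) $n$ times gives (a), and applying (ii) $n$ times gives (b). ∎

Define the *rank* of $(n,a)$ by
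$$r(n,a)=\begin{cases}n&\text{if }a\in N,\\ n+1&\text{if }a=*.\end{cases}$$
The rank measures how hard a choice a machine may leave to its final program.

**Lemma 4** *Let $\xi$ be partial computable in $\emptyset^{(r(n,a))}$. From an index of $\xi$ one can find a total computable $q$ such that, whenever $\xi(z)$ is defined and $f$ is total,*
$$\varphi^n_{\xi(z)}=^af\ \Longrightarrow\ \varphi^n_{q(z)}=^af .$$

*Proof.* For finite $a$, apply Lemma 3(b) to $x\mapsto\psi^n_{\xi(z)}(x)$. For $a=*$, use (ii) above to approximate $\xi$ by an $\eta$ partial computable in $\emptyset^{(n)}$. Then apply Lemma 3(b) to $x\mapsto\psi^n_{\eta(z,x)}(x)$, which agrees with $\psi^n_{\xi(z)}$ at almost all $x$. ∎

## 3 Strong Separation

### 3.1 Definitions

We work inside computable versions of the conditions of Silver forcing.

**Definition 5**

(a) A *cube* $Q$ is given by an infinite computable set of *free positions* and a computable assignment of numbers to the other positions. Its members are the total functions that obey the assignment and take values in $\{0,1\}$ at the free positions. Algorithms receive and return cubes as programs for these data.

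(b) A string is *on* $Q$ iff it is an initial segment of a member of $Q$. For such a string $\sigma$, the cube $Q|\sigma$ consists of the members of $Q$ extending $\sigma$.

(c) For $b\in\{0,1\}$, the *half* $Q^b$ is obtained by assigning $b$ to the first, third, fifth, … free positions of $Q$.

(d) A string $\sigma$ on $Q$ *locks* $\mathbf M$ in $Q$ iff $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\supseteq\sigma$ on $Q$. If there is such a string, $\mathbf M$ is *locked in* $Q$.

Being on $Q$ is decidable. Hence $K$ decides whether $\sigma$ locks $\mathbf M$ in $Q$, and "$\mathbf M$ is locked in $Q$" is r.e. in $K$. Locking arguments originate with Blum and Blum [2].

### 3.2 Results

We first make the behaviour of a machine trivial on a subcube. The second case of the proof is an effective form of the familiar construction of a cube inside a comeager set.

**Lemma 6** *To each cube $Q$ and machine $\mathbf M$ one can assign a cube $Q/\mathbf M\subseteq Q$ and a number $p(Q,\mathbf M)$ such that, on every member of $Q/\mathbf M$, the machine $\mathbf M$ either diverges or converges to $p(Q,\mathbf M)$.*

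*Given whether $\mathbf M$ is locked in $Q$, both can be found with oracle $K$. In particular, they can always be found with oracle $\emptyset''$.*

*Proof.* If $\mathbf M$ is locked in $Q$, find the least locking string $\sigma$ with oracle $K$. Put $Q/\mathbf M=Q|\sigma$ and $p(Q,\mathbf M)=\mathbf M(\sigma)$.

Otherwise put $p(Q,\mathbf M)=0$, and specify $Q/\mathbf M$ from left to right in rounds. At the start of a round, the positions below some $\ell$ have been specified. Let $\sigma_1,\ldots,\sigma_m$ be the strings of length $\ell$ that meet the specification. They are all on $Q$.

Let $\rho_0$ be empty. For $j=1,\ldots,m$, let $\rho_j$ be the least extension of $\rho_{j-1}$ such that $\sigma_j\cdot\rho_j$ is on $Q$ and
$$\mathbf M(\sigma_j\cdot\rho_j)\ne\mathbf M(\sigma_j\cdot\rho_{j-1}).$$
Whether $\sigma_j\cdot\rho$ is on $Q$ does not depend on $j$. So $\sigma_j\cdot\rho_{j-1}$ is on $Q$, and since it does not lock $\mathbf M$, the string $\rho_j$ exists.

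Assign the values of $\rho_m$ to the next $|\rho_m|$ positions. Then copy the specification of $Q$ up to and including its next free position, and end the round.

This procedure is computable. Each round leaves one position free and forces a mind change on every member of the resulting cube. ∎

**Lemma 7** *Given a cube $Q$, a $\mathbf{Lim}^n$-program $p$ and a bound $a$, one can find with oracle $\emptyset^{(r(n+1,a))}$ a bit $b$ such that no $f\in Q^b$ satisfies $\varphi^n_p=^af$.*

*Proof.* Let $Y$ be the set of positions newly assigned in forming the halves.

If $a$ is finite, choose $b$ so that $\psi^n_p$ takes the value $b$ at no more than $a$ of the first $2a+1$ elements of $Y$. The oracle $\emptyset^{(n+1)}$ suffices for this.

If $a=*$, choose $b=1$ if $\psi^n_p$ takes the value $0$ infinitely often on $Y$, and $b=0$ otherwise. The oracle $\emptyset^{(n+2)}$ suffices for this.

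In both cases the conclusion follows from $\varphi^n_p\subseteq\psi^n_p$. ∎

The next lemma applies the diagonalization from the proof of [5, Theorem 15] to several programs at once.

**Lemma 8** *From $n$, a cube $Q$ and numbers $p_0,\ldots,p_m$, one can compute a $\mathbf{Lim}^{n+1}$-program for some $f\in Q\cap\mathcal R$ such that $\varphi^n_{p_k}\ne^*f$ for all $k\le m$.*

*Proof.* Split the free positions effectively into infinite computable sets $Y_0,\ldots,Y_m$. For $x\in Y_k$, let $f(x)=0$ if $\psi^n_{p_k}(y)$ is defined and nonzero for some $y\ge x$ in $Y_k$. Otherwise let $f(x)=1$.

This $f$ is uniformly computable in $\emptyset^{(n+1)}$, so Lemma 3(b) supplies the program. It is eventually constant on each $Y_k$, and therefore computable.

If $f$ is $0$ throughout $Y_k$, then $\psi^n_{p_k}$ is nonzero infinitely often on $Y_k$. Otherwise, at almost all points of $Y_k$, the function $f$ is $1$ while $\psi^n_{p_k}$ is $0$ or undefined. Either way $\varphi^n_{p_k}\ne^*f$. ∎

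Every cube contains witnesses for the whole of Theorem 2(b).

**Lemma 9** *From a cube $Q$ and $c,a$, one can compute a machine $\mathbf F_Q$ that converges on every total function and $\mathbf{Lim}^c\mathbf{Ex}^a$-identifies a class $\mathcal E_Q\subseteq Q$ with the following property: if $c'<c$ or $a'<a$, then $\mathcal E_Q\notin\mathbf{Lim}^{c'}\mathbf{Ex}^{a'}$.*

*Proof.* There are two kinds of tasks.

* For $n<c$ and $k\in N$: produce a computable $f\notin\mathbf{Lim}^n\mathbf{Ex}^*(\mathbf M_k)$, together with a $\mathbf{Lim}^{n+1}$-program for $f$.
* For $m<a$ and $k\in N$: produce a computable $f\notin\mathbf{Lim}^*\mathbf{Ex}^m(\mathbf M_k)$, together with a $\varphi$-program for $f$ with at most $m+1$ errors.

Code the tasks by numbers. Let $Q_j\subseteq Q$ be the cube obtained by assigning $0$ to the first $j$ free positions and $1$ to the next. We carry out task $j$ with a function in $Q_j$, and obtain its program effectively. Let $\mathcal E_Q$ be the class of the functions so produced.

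The machine $\mathbf F_Q$ outputs $0$ until it first sees a $1$ at a free position. This determines $j$. If $j$ codes a task, the machine outputs the program of that task from then on. Thus the lemma follows once the tasks are carried out.

*First kind.* Let $\sigma_0$ be empty. As long as $\sigma_s$ does not lock $\mathbf M_k$ in $Q_j$, let $\sigma_{s+1}$ be its least extension on $Q_j$ with $\mathbf M_k(\sigma_{s+1})\neq\mathbf M_k(\sigma_s)$.

If this continues forever, let $f=\bigcup_s\sigma_s$. Then $f$ is computable and $\mathbf M_k$ diverges on it. If some $\sigma_s$ locks $\mathbf M_k$, take $f$ from Lemma 8, applied to $Q_j|\sigma_s$ and $\mathbf M_k(\sigma_s)$. Since $K$ recognizes locking strings, $f$ is uniformly computable in $\emptyset^{(n+1)}$. Lemma 3(b) gives the program.

*Second kind.* We use the anomaly argument of [6], as in [5, Theorem 8]. A partial computable function $\theta$ is built in stages. When stage $s$ begins, $\theta$ is a string $\sigma_s$ on $Q_j$, and $\sigma_0$ is empty.

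> **Begin stage $s$**
>
> 1. Let $H$ consist of the first $m+1$ free positions $x\ge|\sigma_s|$ of $Q_j$. Let $G$ consist of the $2^{m+1}$ members of $Q_j|\sigma_s$ that are $0$ at all free positions beyond $H$.
> 2. For $t=|\sigma_s|,|\sigma_s|+1,\ldots$ do the following. If $t\notin H$, let $\theta(t)$ be the common value at $t$ of the members of $G$. Then leave the loop if $t\ge\max H$ and $\mathbf M_k$ changes its mind somewhere between $\sigma_s$ and $g[t+1]$, for some $g\in G$.
> 3. Give $\theta$ the values of this $g$ on $H$, and put $\sigma_{s+1}=g[t+1]$.
>
> **End stage $s$**

*Case 1: Every stage ends.* Take $f=\theta$. Then $\mathbf M_k$ diverges on $f$.

*Case 2: Stage $s$ runs forever.* Then $\theta=^{m+1}g$ for all $g\in G$, and $\mathbf M_k$ converges to $p=\mathbf M_k(\sigma_s)$ on all of them. Take $f\in G$ that differs from $\varphi^*_p$ at every point of $H$. ∎

**Theorem 10** *Let $c,a\in N\cup\{*\}$. Every $\mathcal C\in\mathbf{Lim}^c\mathbf{Ex}^a$ has a superclass $\mathcal C'\subseteq\mathcal R$ such that, for all $c',a'$,*
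$$\mathcal C'\in\mathbf{Lim}^{c'}\mathbf{Ex}^{a'}\iff c\le c'\text{ and }a\le a'.$$

*Proof.* Let $\mathbf M$ identify $\mathcal C$. Apply Lemma 6 to $\mathbf M$ and the cube of all $\{0,1\}$-valued functions, obtaining a cube $S$ and a number $p$. Every $f\in\mathcal C\cap S$ satisfies $f=^*\varphi^c_p$. Members of different halves of $S$ differ infinitely often. Hence one half $Q$ is disjoint from $\mathcal C$.

Put $\mathcal C'=\mathcal C\cup\mathcal E_Q$. This class is $\mathbf{Lim}^c\mathbf{Ex}^a$-identified by the machine that follows $\mathbf F_Q$ while its input is on $Q$, and follows $\mathbf M$ afterwards. That proves the implication from right to left. Lemma 9 gives the converse. ∎

Taking $c=n+1$ answers the question of [5].

**Corollary 11** *For all $n\in N$ and $a\in N\cup\{*\}$, every class in $\mathbf{Lim}^n\mathbf{Ex}^a$ has a superclass in $\mathbf{Lim}^{n+1}\mathbf{Ex}^a-\mathbf{Lim}^n\mathbf{Ex}^*$.*

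## 4 Strong Separation by a Single Class

The functions added in Theorem 10 depend on $\mathcal C$. We now fix them in advance, and arrange that each machine at the lower level fails on almost all of them.

### 4.1 Definitions

Parts (b) and (c) below adapt notions from [9].

**Definition 12** Let $\mathcal D\subseteq\mathcal R$.

(a) $\mathcal D$ is $\mathbf{Lim}^n\mathbf{Ex}^a$-*immune* iff it is infinite and has no infinite subclass in $\mathbf{Lim}^n\mathbf{Ex}^a$.

(b) $\mathcal D$ is $(n,a)$-*unionable* iff $\mathcal C\cup\mathcal D\in\mathbf{Lim}^{n+1}\mathbf{Ex}^a$ for every $\mathcal C\in\mathbf{Lim}^n\mathbf{Ex}^a$.

(c) $\mathcal D$ is *effectively* $(n,a)$-unionable iff one can compute from $k$ a machine that $\mathbf{Lim}^{n+1}\mathbf{Ex}^a$-identifies $\mathbf{Lim}^n\mathbf{Ex}^a(\mathbf M_k)\cup\mathcal D$.

### 4.2 Results

**Theorem 13** *Let $n\in N$.*

(a) *There is a $\mathbf{Lim}^n\mathbf{Ex}^*$-immune class in $\mathbf{Lim}^{n+1}\mathbf{Ex}$ that is $(n,a)$-unionable for every $a\in N$.*

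(b) *There is a $\mathbf{Lim}^n\mathbf{Ex}^*$-immune class that is $(n,*)$-unionable.*

*Proof.* Membership in $\mathbf{Lim}^{n+1}\mathbf{Ex}$ follows from $(n,0)$-unionability, by taking $\mathcal C=\emptyset$. The case $n=0$ is contained in Theorem 15(a), which is proved independently. So assume $n\ge1$.

*The cubes.* For $i\in N$ and binary strings $\beta$, we define cubes $Q(i,\beta)$ and numbers $p(i,\beta)$. For empty $\beta$, the cube assigns $i$ to position $0$ and leaves all other positions free. For $|\beta|=k$ and $b\in\{0,1\}$, let
$$p(i,\beta)=p(Q(i,\beta),\mathbf M_k),\qquad Q(i,\beta\cdot b)=\bigl(Q(i,\beta)/\mathbf M_k\bigr)^b .$$
By Lemma 6, all of these can be computed with oracle $\emptyset''$. The cubes shrink as $\beta$ is extended, and distinct strings of equal length give disjoint cubes. Moreover,
$$\text{if }|\gamma|=k+1\text{ and }\mathbf M_k\text{ converges on }f\in Q(i,\gamma),\text{ then its limit is }p(i,\gamma[k]).\tag{1}$$

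*The index set.* A machine can approximate $K$ in the limit, but not $\emptyset''$. We therefore thin out the indices $i$, as in the usual construction of a cohesive set. We build infinite $K$-computable sets $N=X_0\supseteq X_1\supseteq\cdots$ such that, for each fixed $k$,
$$Q(i,\beta)\text{ can be computed with oracle }K\text{ from }i\in X_k\text{ and }\beta\in\{0,1\}^k.\tag{2}$$
No uniformity in $k$ is claimed. For $k=0$, (2) is clear.

Given $X_k$, start with $Y=X_k$ and treat the $2^k$ strings $\beta$ of length $k$ in turn. By (2), the set
$$\{i\in Y\mid \mathbf M_k\text{ is locked in }Q(i,\beta)\}$$
is r.e. in $K$. If it is infinite, replace $Y$ by an infinite $K$-computable subset of it. If it is finite, remove it from $Y$. Let $X_{k+1}$ be the final $Y$.

For $i\in X_{k+1}$, whether $\mathbf M_k$ is locked in $Q(i,\beta)$ depends on $\beta$ alone. This is a finite table, so Lemma 6 yields (2) for $k+1$.

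Choose $i_0<i_1<\cdots$ with $i_k\in X_k$, and put $I=\{i_0,i_1,\ldots\}$. Each $X_k$ contains almost all of $I$.

*The class.* We treat the two parts together. For part (a), put $a_i=i$ and $Z=\emptyset^{(n+1)}$. For part (b), put $a_i=*$ and $Z=\emptyset^{(n+2)}$. Since $n\ge1$, the oracle $Z$ computes $\emptyset''$.

For each $i$, use Lemma 7 to choose, bit by bit, a binary string $\beta_i$ of length $i+1$ such that, for all $k\le i$,
$$\text{no }f\in Q(i,\beta_i[k+1])\text{ satisfies }\varphi^n_{p(i,\beta_i[k])}=^{a_i}f.\tag{3}$$
Apply Lemma 8 to the cube $Q(i,\beta_i)$ and the programs $p(i,\beta_i[k])$, $k\le i$. This gives a computable $f_i\in Q(i,\beta_i)$ and a $\mathbf{Lim}^{n+1}$-program $e(i)$ for it. Both $\beta_i$ and $e(i)$ can be computed from $i$ with oracle $Z$. Let
$$\mathcal D=\{f_i\mid i\in I\}.$$

*Immunity.* The class is infinite because $f_i(0)=i$. Let $i\ge k$. By (1), $\mathbf M_k$ either diverges on $f_i$ or converges to $p(i,\beta_i[k])$. By the choice of $f_i$, this program makes infinitely many errors. So $\mathbf M_k$ $\mathbf{Lim}^n\mathbf{Ex}^*$-identifies at most $k$ members of $\mathcal D$.

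*Unionability.* Let $a$ be finite in part (a), and let $a=*$ in part (b). In both cases $Z=\emptyset^{(r(n+1,a))}$. Suppose $\mathcal C\subseteq\mathbf{Lim}^n\mathbf{Ex}^a(\mathbf M_k)$. Put
$$X=\{i\in X_{k+1}\mid i\ge k\text{ and }a_i\ge a\}.$$
This set is $K$-computable and contains almost all of $I$. For $i\in X$ and $\gamma\in\{0,1\}^{k+1}$, define the $\mathbf{Lim}^{n+1}$-program
$$\xi(i,\gamma)=\begin{cases}e(i)&\text{if }\gamma\subseteq\beta_i,\\ p(i,\gamma[k])&\text{otherwise.}\end{cases}$$
The function $\xi$ is partial computable in $Z$. Let $q$ be obtained from it by Lemma 4, applied at level $n+1$.

By (2), there is a total $K$-computable function sending each $i\in X$ to the list of cubes $Q(i,\gamma)$ with $|\gamma|=k+1$, and each $i\notin X$ to the empty list. Fix a computable approximation to this function.

On input $f[t]$ with $t>0$, the machine $\mathbf M'$ takes the $t$-th approximation to the list for $f(0)$. It runs each listed program for $t$ steps on each position below $t$, and discards the entries seen to conflict with $f[t]$. If an entry remains, $\mathbf M'$ outputs $q(f(0),\gamma)$ for the first remaining $\gamma$. Otherwise, and also when $t=0$, it outputs $\mathbf M_k(f[t])$.

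The list is eventually correct, and its cubes are disjoint. Hence $\mathbf M'$ converges to $q(i,\gamma)$ on every $f\in Q(i,\gamma)$ with $i\in X$ and $|\gamma|=k+1$. On every other $f$ it eventually agrees with $\mathbf M_k$. There are three cases to check.

*Case 1: $f=f_i$ with $i\in X$.* Then $f\in Q(i,\gamma)$ for $\gamma=\beta_i[k+1]$. So $\xi(i,\gamma)=e(i)$, and $\varphi^{n+1}_{q(i,\gamma)}=^af$.

*Case 2: $f\in\mathcal C\cap Q(i,\gamma)$ with $i\in X$ and $|\gamma|=k+1$.* By (1), $\varphi^n_{p(i,\gamma[k])}=^af$. Since $a\le a_i$, property (3) rules out $\gamma\subseteq\beta_i$. So $\xi(i,\gamma)=p(i,\gamma[k])$, and again $\varphi^{n+1}_{q(i,\gamma)}=^af$.

*Case 3: $f\in\mathcal C$ lies in none of these cubes.* Then $\mathbf M'$ succeeds because $\mathbf M_k$ does.

Thus $\mathbf M'$ identifies all but finitely many members of $\mathcal C\cup\mathcal D$. The remaining ones can be added as in Section 2.1. ∎

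For $n=0$, a single class satisfies both (a) and (b). We do not know whether this can be arranged for $n\ge1$.

## 5 Effective Strong Separation

The machine $\mathbf M'$ above uses information about $\mathbf M_k$ that was not obtained effectively. We show that such information can be dispensed with at ranks $0$ and $1$, and at no higher rank.

### 5.1 Ranks Zero and One

As in [5, Theorem 23], we use functions whose values certify their own construction. Here each function has to defeat a whole list of machines.

**Lemma 14** *Suppose that $n=0$ and $a=*$, or that $n=1$ and $a\in N$. From $a$, a string $\sigma_0$ and a finite list $L$ of machines, one can compute a tree with exactly one infinite path $f$. This path extends $\sigma_0$, is computable, and is $\mathbf{Lim}^n\mathbf{Ex}^a$-identified by no machine in $L$. Its values can be computed from the same data with oracle $\emptyset^{(n+1)}$.*

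*Proof.* We proceed by recursion on the length of $L$. If $L$ is empty, extend $\sigma_0$ by zeros. Suppose $L$ is nonempty.

If $n=0$, we first modify the machines. Let $\mathrm{pad}$ be computable and one-to-one, with $\varphi_{\mathrm{pad}(p,j)}=\varphi_p$. Replace each conjecture $p=\mathbf M(\tau)$ by $\mathrm{pad}(p,j)$, where $j$ counts the $x<|\tau|$ with $\Phi_p(x)\le|\tau|$ and $\varphi_p(x)\ne\tau(x)$. This preserves $\mathbf{Ex}^*$-identification. It also ensures:

$(\dagger)$ If $g$ extends $\sigma$, and $\varphi_{\mathbf M(\sigma)}(x)$ is defined and different from $g(x)$ for some $x\ge|\sigma|$, then $\mathbf M$ changes its mind on $g$ after $\sigma$.

*Claim.* From a string $\sigma$ and a proper sublist $L'$ of $L$, one can compute a tree $U(\sigma,L')$ with exactly one infinite path $g$. This path extends $\sigma$, is computable, and is uniformly computable in $\emptyset^{(n+1)}$. If $\mathbf M\in L$ identifies $g$, then $\mathbf M\notin L'$ and $\mathbf M$ changes its mind on $g$ after $\sigma$.

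*Proof of the claim.* Let $z$ code $a$, $|\sigma|$ and the programs $p=\mathbf M(\sigma)$ for $\mathbf M\in L-L'$. With oracle $\emptyset^{(n+1)}$, compute from $z$ a number $d$ as follows.

* If $n=1$, choose $d$ different from all defined values $\pi_1(\psi^1_p(x))$, for these $p$ and for $|\sigma|<x\le|\sigma|+a+1$.
* If $n=0$, pick for each of these $p$ one $x>|\sigma|$ at which $\varphi_p$ is defined, if there is one. Choose $d$ different from all the resulting values $\pi_1(\varphi_p(x))$.

Suppose $g$ extends $\sigma$ and $\pi_1(g(x))=d$ for all $x>|\sigma|$. Then a machine in $L-L'$ that keeps its conjecture $p$ on $g$ from $\sigma$ onward fails to identify $g$. For $n=1$, the program $p$ makes at least $a+1$ errors. For $n=0$, property $(\dagger)$ forces $\varphi_p$ to have finite domain.

Let $w(z)=\langle d,u\rangle$, where $u$ is the unique code of the complete oracle computation of $d$. In $u$, each positive oracle answer is accompanied by the exact step at which the query appears in a fixed enumeration of $\emptyset^{(n+1)}$ relative to $\emptyset^{(n)}$. The relation "$w=w(z)$" is then $\Pi^0_1$ relative to $\emptyset^{(n)}$. Since $n\le1$, it can be written as
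$$(\forall x)(\exists y)\,R(z,w,x,y)$$
with $R$ decidable. For the given $z$, let $y_w(x)$ be the least $y$ with $R(z,w,x,y)$. The partial computable function $y_w$ has a decidable graph, uniformly in $z$ and $w$. It is total exactly when $w=w(z)$.

For a string or total function $h$, put
$$E_w(h)=\sigma\cdot w\cdot\langle\pi_1(w),y_w(0),h(0)\rangle\cdot\langle\pi_1(w),y_w(1),h(1)\rangle\cdots,$$
provided the required values of $y_w$ exist. By Lemma 3, there is a computable $\kappa$ such that $\varphi^n_{\kappa(p)}$ extends $x\mapsto\pi_3(\varphi^n_p(|\sigma|+1+x))$.

For $\mathbf M\in L'$, let $\mathbf M^w$ be the clocked version of the partial computable map $\rho\mapsto\kappa(\mathbf M(E_w(\rho)))$. If $w=w(z)$ and $\mathbf M$ identifies $E_w(h)$, then $\mathbf M^w$ identifies $h$.

For every $w$, apply the lemma recursively to the empty string and the shorter list $(\mathbf M^w)_{\mathbf M\in L'}$. This gives a tree $T_w$ with unique path $h_w$. Let $U(\sigma,L')$ consist of the initial segments of $\sigma$ and all defined strings $E_w(\rho)$ with $w\in N$ and $\rho\in T_w$.

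This set is closed under initial segments, and it is decidable because the graphs of the $y_w$ are. Its only infinite path is $g=E_{w(z)}(h_{w(z)})$. This path is computable, and uniformly computable in $\emptyset^{(n+1)}$. The machines in $L'$ fail on it by the choice of $h_{w(z)}$. The choice of $d$ takes care of the others. The claim is proved.

We now enumerate a set of *rejected* strings in stages, starting with the given $\sigma_0$ and with $L_0$ empty.

> **Begin stage $s$**
>
> 1. Run through all strings $\tau$ in order, rejecting those outside $U(\sigma_s,L_s)$. Stop at the first $\tau\supseteq\sigma_s$ in $U(\sigma_s,L_s)$ such that $\mathbf M(\tau)\ne\mathbf M(\sigma_s)$ for some $\mathbf M\in L-L_s$.
> 2. Choose $v$ such that $\tau\cdot v$ is an initial segment of none of the finitely many strings rejected so far. Put $\sigma_{s+1}=\tau\cdot v$.
> 3. Obtain $L_{s+1}$ by adding $\mathbf M$ to $L_s$. If this exhausts $L$, let $L_{s+1}$ be empty instead.
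>
> **End stage $s$**

Let $P$ consist of the functions that extend every defined $\sigma_s$ and no rejected string. It is a $\Pi^0_1$ class, obtained effectively from the data. We return a tree for it.

Every string rejected before stage $s$ is incomparable with $\sigma_s$. This follows by induction on $s$. A string rejected during stage $s$ is not an initial segment of $\tau$, because $\tau\in U(\sigma_s,L_s)$. By step 2, it does not extend $\tau\cdot v$ either.

*Case 1: Every stage ends.* Then $P=\{f\}$ for the computable function $f=\bigcup_s\sigma_s$. Each machine in $L$ is added in step 3 infinitely often, so it diverges on $f$.

*Case 2: Stage $s$ runs forever.* This stage rejects exactly the strings outside $U(\sigma_s,L_s)$, and earlier rejections do not affect extensions of $\sigma_s$. So $P=\{f\}$, where $f$ is the path of $U(\sigma_s,L_s)$. No machine in $L-L_s$ changes its mind on $f$ after $\sigma_s$. By the claim, no machine in $L$ identifies $f$.

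Finally, $K$ decides whether a stage ends. To compute $f(x)$ with oracle $\emptyset^{(n+1)}$, follow the stages until $|\sigma_s|>x$ or a nonterminating stage is reached. In the latter case, use the claim. ∎

**Theorem 15**

(a) *There is an $\mathbf{Ex}^*$-immune class that is effectively $(0,a)$-unionable for every $a\in N\cup\{*\}$.*

(b) *There is a class that is $\mathbf{Lim}^1\mathbf{Ex}^a$-immune and effectively $(1,a)$-unionable for every $a\in N$.*

*Proof.* For each $i$, apply Lemma 14 to the one-element string $(i)$ and the list $\mathbf M_0,\ldots,\mathbf M_i$. For (a) use $n=0$ and error bound $*$. For (b) use $n=1$ and error bound $i$. Let $T_i$ be the resulting tree and $f_i$ its path. Then $\mathcal D=\{f_i\mid i\in N\}$ has the stated immunity.

By Lemma 3(b), a $\mathbf{Lim}^{n+1}$-program $e(i)$ for $f_i$ can be computed from $i$. Given $k$, let $\mathbf M'(\sigma)=e(\sigma(0))$ if $\sigma$ is nonempty and belongs to $T_{\sigma(0)}$. Otherwise let $\mathbf M'(\sigma)=\mathbf M_k(\sigma)$. This machine identifies $\mathcal D$ without errors, and eventually agrees with $\mathbf M_k$ on every function outside $\mathcal D$. ∎

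### 5.2 Higher Ranks

From rank two on, a machine can imitate its proposed improvement and let its own final program select a best possible conjecture. The next lemma makes this selection. For fixed $a$ and partial $\eta$, write
$$B(\eta)=\{f\mid f\text{ is total and }f=^a\eta\}.$$
For finite $a$, the proof rests on a Helly-type finiteness property of Hamming balls. See [1] for sharp bounds on a related property. We prove what we need directly.

**Lemma 16** *Fix $a$. Given a $\Pi^0_1$ class $P$ that has a computable member, one can find with oracle $\emptyset''$ a $\varphi$-program for a total function $u$ such that, for every partial function $\eta$,*
$$P\cap B(u)\subseteq B(\eta)\ \Longrightarrow\ P\cap B(\eta)\subseteq B(u).$$

*Proof.* With oracle $\emptyset''$, find a program for a total $g\in P$. If $a=*$, take $u=g$. This works because $g\in B(\eta)$ implies $B(\eta)=B(g)$.

Let $a$ be finite. Let $V$ be the set of total finite variants of $g$, coded by their differences from $g$. The number $\delta(v,v')$ of disagreements between members of $V$ is computable from their codes. Starting with $A=\{g\}$, repeatedly ask whether there are $u,u',v\in V$ with
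$$v\in P,\qquad A\subseteq B(u),\qquad v\notin B(u),\qquad A\cup\{v\}\subseteq B(u').\tag{4}$$
This is a $\Sigma^0_2$ question. If the answer is yes, find such a triple and add $v$ to $A$. If it is no, output some $u\in V$ with $A\subseteq B(u)$. One exists, namely $g$ at the start and the most recent $u'$ later.

Suppose the procedure outputs $u$, and $P\cap B(u)\subseteq B(\eta)$. Then $A\subseteq B(\eta)$. Let $u'$ be any total extension of $\eta$. We have $B(\eta)\subseteq B(u')$, and $u'\in V$ because $g\in B(\eta)$. Any $v\in P\cap B(\eta)$ outside $B(u)$ would lie in $V$ and satisfy (4). So there is no such $v$.

It remains to show that the procedure stops. Otherwise it produces $u_1,u_2,\ldots$ and $v_1,v_2,\ldots$ with
$$\delta(v_i,u_j)\le a\ \ (i<j),\qquad \delta(v_j,u_j)>a,\qquad \delta(g,u_j)\le a,\qquad\delta(g,v_j)\le2a .$$
Let $S_j$ be the set of points at which $u_j$ or $v_j$ differs from $g$. It has at most $3a$ elements.

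By the $\Delta$-system lemma [7], every infinite sequence of sets of bounded finite size has an infinite subsequence whose pairwise intersections are all equal. Passing to subsequences, we may therefore assume the following.

* There is a finite set $\Delta$ with $S_i\cap S_j=\Delta$ for all $i\ne j$.
* Each $v_j$ differs from $g$ at the same number $m$ of points outside $\Delta$.
* For each $x\in\Delta$, the sequence $(v_j(x))_j$ is constant or one-to-one.

Take $j>|\Delta|+1$. At each $x\in\Delta$ where the sequence is one-to-one, at most one $i$ has $v_i(x)=u_j(x)$. Choose $i<j$ avoiding all these coincidences. Then, within $\Delta$, the function $v_i$ differs from $u_j$ wherever $v_j$ does.

Let $u_j$ differ from $g$ at $m'$ points outside $\Delta$. Outside $\Delta$, the functions $v_i$ and $u_j$ differ from $g$ on disjoint sets, so they disagree at exactly $m+m'$ points there. The functions $v_j$ and $u_j$ disagree at no more than $m+m'$ points there. Hence $\delta(v_j,u_j)\le\delta(v_i,u_j)\le a$, a contradiction. ∎

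The negative result of [9] concerns computable procedures that add infinitely many functions to $\mathbf{Ex}$ machines. At rank two and above, not even one function can always be added. This remains so if the procedure is only limit computable and the new machine may use any number of limits.

**Theorem 17** *Suppose $r(n,a)\ge2$ and $c\in N\cup\{*\}$. For every total $K$-computable $h$, there is a $k$ such that $\mathbf{Lim}^n\mathbf{Ex}^a(\mathbf M_k)$ is not a proper subclass of $\mathbf{Lim}^c\mathbf{Ex}^a(\mathbf M_{h(k)})$.*

*Proof.* Let $P(j,\sigma)$ be the $\Pi^0_1$ class of all $f$ extending $\sigma$ such that $\mathbf M_j(f[t])=\mathbf M_j(\sigma)$ for all $t\ge|\sigma|$. Let $\xi(j,\sigma)$ be the program that Lemma 16 returns for this class, if any, regarded as a $\mathbf{Lim}^n$-program. Since $r(n,a)\ge2$, Lemma 4 applies to $\xi$ and yields a computable $q$.

Let $h_t$ be a computable approximation to $h$. By the recursion theorem, there is a $k$ such that $\varphi_k$ is the following machine. On input $\tau$, put $j=h_{|\tau|}(k)$. Find the shortest $\sigma\subseteq\tau$ such that $\mathbf M_j$ is constant from $\sigma$ to $\tau$, and output $q(j,\sigma)$.

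Now put $j=h(k)$, and suppose that
$$\mathbf{Lim}^n\mathbf{Ex}^a(\mathbf M_k)\subseteq\mathbf{Lim}^c\mathbf{Ex}^a(\mathbf M_j).$$
We prove the reverse inclusion. Let $f\in\mathbf{Lim}^c\mathbf{Ex}^a(\mathbf M_j)$, and let $\sigma$ be the shortest initial segment of $f$ from which $\mathbf M_j$ is constant on $f$. The class $P=P(j,\sigma)$ contains the computable function $f$. So $\xi(j,\sigma)$ is defined, and it computes a function $u$ as in Lemma 16.

On every member of $P$, the string $\sigma$ is the shortest initial segment from which $\mathbf M_j$ is constant. Hence $\varphi_k$, and with it $\mathbf M_k$, converges to $q(j,\sigma)$ on all of $P$. The members of $P\cap B(u)$ are computable, so $\mathbf M_k$ identifies them by the choice of $q$.

By assumption, $\mathbf M_j$ identifies them too. Thus $P\cap B(u)\subseteq B(\eta)$ for $\eta=\varphi^c_{\mathbf M_j(\sigma)}$. Since $f\in P\cap B(\eta)$, Lemma 16 gives $f\in B(u)$. Therefore $\mathbf M_k$ identifies $f$. ∎

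Call a total function $h$ an $(n,a)$-*extender* if, for every $k$, the class $\mathbf{Lim}^{n+1}\mathbf{Ex}^a(\mathbf M_{h(k)})$ contains $\mathbf{Lim}^n\mathbf{Ex}^a(\mathbf M_k)$ and does not belong to $\mathbf{Lim}^n\mathbf{Ex}^a$.

**Corollary 18** *For all $n$ and $a$, there is a $\emptyset''$-computable $(n,a)$-extender. Moreover, the following are equivalent.*

(a) *There is a computable $(n,a)$-extender.*

(b) *There is a $K$-computable $(n,a)$-extender.*

(c) *Either $n=0$, or $n=1$ and $a\in N$.*

*Proof.* Condition (c) says that $r(n,a)\le1$. So (c) implies (a) by Theorem 15, and (b) implies (c) by Theorem 17. Trivially (a) implies (b).

For the first assertion, let $k$ be given. With oracle $\emptyset''$, apply Lemma 6 to $\mathbf M_k$ and the cube of all $\{0,1\}$-valued functions, obtaining $S$ and $p$. Let $b_0$ be the bit that Lemma 7 selects for $S$, $p$ and $a$.

Define $\xi(b,j)=j$ if $b=b_0$. Otherwise let $\xi(b,j)$ be $p$, converted to a $\mathbf{Lim}^{n+1}$-program. An index for $\xi$ relative to $\emptyset^{(r(n+1,a))}$ can be computed from $S$ and $p$ without knowing $b_0$. Take $q$ from Lemma 4 at level $n+1$, and take the machines $\mathbf F_{S^0},\mathbf F_{S^1}$ from Lemma 9 with $c=n+1$.

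On input $\sigma$, the new machine outputs $q(b,\mathbf F_{S^b}(\sigma))$ for the least $b$ such that $\sigma$ is on $S^b$. If there is no such $b$, it outputs $\mathbf M_k(\sigma)$.

This machine identifies $\mathcal E_{S^{b_0}}$, which is not in $\mathbf{Lim}^n\mathbf{Ex}^a$. Now let $f\in\mathbf{Lim}^n\mathbf{Ex}^a(\mathbf M_k)$. If $f$ lies in neither half, the new machine eventually follows $\mathbf M_k$. If $f\in S^b$, then $\varphi^n_p=^af$, and so $b\ne b_0$. Since $\mathbf F_{S^b}$ converges on $f$, the new machine converges to some $q(b,j)$, and $\varphi^{n+1}_{q(b,j)}=^af$. ∎

The class in [5, Theorem 23] is a $\Pi^0_1$ class, so a machine can test the data against it and fall back on the old machine when the test fails. Any separating class of this kind yields a computable extender. By Corollary 18, that method cannot work at rank two or above.
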